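\documentclass[11pt,a4paper]{article}

\usepackage[comma]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\ba}{{\boldsymbol a}}
\newcommand{\bb}{{\boldsymbol b}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bX}{{\boldsymbol X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\sign}{sign}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{An exact trade-off between tail density estimation\\ and model ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Simulators of extreme events are often ranked by estimating a tail density from the observations and from each simulator, and then computing the distances between the estimates. It is natural to expect that more accurate density estimators permit more reliable rankings. In this article we prove that, in the minimax sense, the reverse is true. For $s$-smooth densities in $d$ dimensions and samples of size $n$, we determine the smallest difference in $L_2$ discrepancy that can be resolved using any density estimator with error $\eta$. Once $\eta$ exceeds a constant multiple of the minimax rate, this difference has exact order
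$$
n^{-2s/(4s+d)}+\eta^{-1}(n\eta^2)^{-2s/d},
$$
which decreases as $\eta$ increases. Hence every rate optimal density estimator is polynomially suboptimal for ranking, and the best estimation rate compatible with optimal ranking is $n^{-8s^2/(4s+d)^2}$. The lower bound covers all transformations, kernels, bandwidth selectors and additive bias corrections, and a version of it holds for the $L_1$ index used in climate science. We also show that the conflict disappears if one of the simulators is exactly correct.
\end{abstract}

\section{Introduction}

Projections of heat waves, floods and other extreme events rely on numerical simulators. Many are usually available and none is exact, so it is important to know which of them best reproduce the extremes already observed. As a simulator provides samples rather than a formula for its distribution, this is a question about the comparison of datasets \citep[e.g.][]{perkins2007,thorarinsdottir2013}.

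Suppose that $\bX$ is a $d$-dimensional random vector and $\bu$ is a high threshold. Let $f$ be the density of $\bX\mid\bX>\bu$, and let $g_1,\dots,g_M$ be the corresponding tail densities of $M$ simulators. A standard procedure computes an estimate $\hat f,\hat g_1,\dots,\hat g_M$ from each dataset, and orders the models by the tail index $\|\hat f-\hat g_j\|_p$. \citet{perkins2013} used histograms with $p=1$. \citet{beranger2016} introduced a more accurate transformation kernel estimator, and used it with $p=2$ to rank 22 climate models. In simulations with parametric candidates they found that this estimator could select the correct model much less often than the histogram. They suggested, however, that when both densities in the index are estimated from data, improving the estimator should improve the comparison.

Estimation and comparison are well understood separately. For densities with $s$ derivatives the minimax $L_2$ estimation rate is $\eta_n=n^{-s/(2s+d)}$ \citep[e.g.][]{tsybakov2009}. The $L_2$ distance can be tested and estimated at the faster rate $\rho_n=n^{-2s/(4s+d)}$ \citep{ingster1987,bickel1988,laurent1996}, which is also the rate for identifying the correct one of two simulators from samples of equal size \citep{gerber2024}. It is well known that a given kernel estimator can require different bandwidths for estimation, for functionals and for testing \citep{goldstein1992,anderson1994}.

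This does not show that the two goals conflict. \citet{bickel2003} studied when a single rate optimal estimator can also be plugged efficiently into a whole class of functionals, and found that this is often possible. Ranking asks for less, since any bias or monotone distortion common to all models is harmless. Trade-offs which bind all estimators are known between global and pointwise risk \citep{cai2007}, between bias and variance \citep{derumigny2023}, and between minimax regression and consistent variable selection \citep{yang2005}. We are not aware of one for the comparison of two density estimates.

In this article we show that the two goals do conflict, and we find the exact trade-off over all density estimators. An estimator with error of order $\eta_n$ cannot resolve differences between models of smaller order than $\eta_n$, which is just what the triangle inequality guarantees. Allowing the error to grow by a factor $\lambda$ improves the best attainable $L_2$ resolution by a factor of exact order $\lambda^{1+4s/d}$, until $\rho_n$ is reached.

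The lower bound rests on the observation that a tail index can be reconstructed from a short summary of the observed sample, and that a more accurate estimator allows a shorter summary. We use two tools from communication complexity: random sign sketches of inner products \citep{kremer1999,charikar2002}, and the fact that weak correlation cannot be detected from a short message \citep{ahlswede1986,indyk2003,hadar2019}. The upper bound is attained by a new non-linear estimator, whose analysis uses the factorisation norm \citep[see e.g.][]{linial2009}.

The article is organised as follows. Section~\ref{sec:main} presents the lower bound and the matching estimator, and then treats the case in which one model is correct. Section~\ref{sec:climate} evaluates the rates and relates them to the assessment of climate models, and Section~\ref{sec:discussion} discusses limitations. Proofs are deferred to the Appendix.

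\section{Tail indices for moderate extreme values}
\label{sec:main}

\subsection{Accuracy and resolution}

Let $\F$ be a class of densities on $\Omega=(\bu,\infty)$ with smoothness $s>0$. Our conditions on $\F$ are (A1) and (A2) in the Appendix. The main example is the class of densities with $\sum_I\|f\|_{C^s(I)}^2\le L^2$, where $I$ ranges over the unit cubes tiling $\Omega$, $\|\cdot\|_{C^s}$ is the H\"older norm and $L$ is sufficiently large. No moment condition is imposed, so heavy tails are allowed.

It is enough to consider two models, as any fixed number can be handled pairwise. We observe independent random samples of size $n$ from $f,g_1,g_2\in\F$. A density estimator $\Psi$ is any measurable function of one sample and a random seed with values in $L_p(\Omega)$. As with higher order kernels, it need not be a probability density. Its error is
$$
\Err_p(\Psi)=\sup_{f\in\F}\big(\E\|\hat f-f\|_p^2\big)^{1/2},
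$$
so that $\Err_2^2$ is the maximal mean integrated squared error. Applying $\Psi$ to each sample, with independent seeds, gives the tail indices and their targets
$$
\hat T_j=\|\hat f-\hat g_j\|_p,\qquad T_j=\|f-g_j\|_p,\qquad j=1,2.
$$
Fix $\alpha\in(0,1/2)$. The resolution of $\Psi$ is
$$
\Res_p(\Psi)=\inf\big\{\rho>0:\ \PP(\hat T_1<\hat T_2)\ge1-\alpha
\text{ for all } f,g_1,g_2\in\F \text{ with } T_2\ge T_1+\rho\big\}.
$$
The triangle inequality and Markov's inequality give
\begin{equation}
\label{eq:triangle}
\Res_p(\Psi)\le 4\alpha^{-1}\Err_p(\Psi),
\end{equation}
which is the usual reason for preferring an accurate estimator. Three rates will appear:
$$
\rho_n=n^{-2s/(4s+d)}\ \ll\ \eta_n=n^{-s/(2s+d)}\ \ll\ \bar\eta_n=n^{-8s^2/(4s+d)^2}.
$$
Constants, including those implied by $\asymp$ and by ``for large $n$'', depend only on $\F,s,d,p$ and $\alpha$.

\subsection{Tail index performance for arbitrary estimators}

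Our first result shows that accuracy limits resolution. Define
$$
a_p=p-1+\frac{p^2s}{(2-p)s+d},\qquad\text{so that}\qquad a_1=\frac{s}{s+d},\quad a_2=1+\frac{4s}{d}.
$$

\begin{theorem}
\label{thm:lower}
Suppose that (A1) holds and $1\le p\le2$. There are $c,C>0$ such that the following holds for large $n$ and all $\eta\in[\eta_n,\bar\eta_n]$. Let $\hat f,\hat g_1,\hat g_2$ be produced by estimators, not necessarily the same, with $\Err_p\le\eta$. Then there are $f,g_1,g_2\in\F$ with $T_1,T_2\le C\eta$ and
$$
|T_1-T_2|\ge c\,\eta_n(\eta_n/\eta)^{a_p}
$$
for which the worse model has the strictly smaller index with probability greater than $\alpha$. The same holds for the index $\hat T_j^p+\pen_j$, where $\pen_1,\pen_2$ are arbitrary functions of the simulated samples.
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

Together with Equation~\eqref{eq:triangle}, this shows that every estimator with $\Err_p=O(\eta_n)$ has $\Res_p\asymp\eta_n$. Subtracting an estimate of the variance of $\hat g_j$ does not help, as this is a choice of $\pen_j$. An additive correction computed from the observed sample alone cancels from the comparison.

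The result is local, in that it holds in any H\"older neighbourhood of a given smooth tail density, such as a generalised Pareto density. The densities in the proof differ only inside a fixed cube in $\Omega$. Observations outside $\Omega$ can therefore be treated as part of the seed, so estimators which use them are also covered.

The idea of the proof is as follows. We take one model which agrees with $f$ at a fine scale, and a worse model which has a small advantage at a coarse scale. An accurate estimator must reproduce the coarse scale, so the ranking can only be correct if the estimation errors compensate for this advantage. Because these errors are small, their contribution to the index can be computed from the simulated samples and a short message about the observations. That message is too short to reveal which model agrees with $f$ at either scale.

\subsection{Optimal estimators for model ranking}

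For the $L_2$ index, Theorem~\ref{thm:lower} is sharp over its whole range.

\begin{theorem}
\label{thm:frontier}
Suppose that (A1) and (A2) hold. There is $C>0$ such that, for large $n$ and uniformly in $\eta\ge C\eta_n$,
$$
\inf\big\{\Res_2(\Psi):\ \Err_2(\Psi)\le\eta\big\}\ \asymp\ \rho_n+\eta_n(\eta_n/\eta)^{1+4s/d}.
$$
No ranking rule of any kind has resolution $o(\rho_n)$. The smallest order of $\Err_2$ among estimators with $\Res_2=O(\rho_n)$ is $\bar\eta_n$.
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

The optimal estimator is built from projection kernels. Let $P_l$ be the orthogonal projection in $L_2(\Omega)$ onto the functions which are polynomials of degree less than $s$ on each cube of side $2^{-l}$ in the grid anchored at $\bu$. Write $K_l=2^{ld}$. For $Q=P_l$, or $Q=P_l-P_{l'}$ with $l'\le l$, we denote the kernel of $Q$ by $Q(\cdot,\cdot)$. For a sample $S=(\bX_1,\dots,\bX_n)$ from $f$ let
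$$
\hat f_Q=n^{-1}\sum_{k=1}^nQ(\cdot,\bX_k),\qquad
V_Q(S)=\frac1{n(n-1)}\sum_{k=1}^n\|Q(\cdot,\bX_k)-\hat f_Q\|_2^2 .
$$
When $s\le1$, $\hat f_{P_l}$ is a histogram. Given a second sample $S'$ from $g$, the usual unbiased estimator of $\theta_Q=\|Q(f-g)\|_2^2$ is
$$
U_Q=\|\hat f_Q-\hat g_Q\|_2^2-V_Q(S)-V_Q(S').
$$

Undersmoothing until $K_l\asymp n\eta^2$ leaves a smoothing bias of order $\eta_n(\eta_n/\eta)^{2s/d}$, which is larger than the resolution in Theorem~\ref{thm:frontier}. To do better, note that the finest levels are needed only when $f$ and $g$ are close, and that a ranking is unchanged by an increasing transformation $\mu$. If $\mu$ is very flat near zero, the finest levels can enter with very small coefficients. We therefore aim for an index of the form
\begin{equation}
\label{eq:Z}
Z=\mu(H)+\mu'(H)\sum_l\chi_l(H)\,U_{Q_l},
\end{equation}
where $H$ is a shifted pilot estimate of $\|f-g\|_2^2$, the $Q_l$ are successively finer levels, and $\chi_l$ switches level $l$ off when $H$ is large. Although $Z$ depends on both samples in a non-linear way, we show that a small perturbation can be added to each density estimate separately so that, with high probability, the squared distance between the estimates is $Z$ plus a constant.

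\subsection{Model assessment when one model is correct}

In Theorem~\ref{thm:lower} both models are misspecified. This is essential.

\begin{theorem}
\label{thm:correct}
Suppose that (A2) holds and $p=2$. There is $C>0$ such that, for large $n$, some estimator with $\Err_2\le C\eta_n$ satisfies $\PP(\hat T_1<\hat T_2)\ge1-\alpha$ whenever $g_1=f$ and $T_2\ge C\rho_n$.
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

When the model densities are available in closed form, it is usual to use the index $\|\hat f-g_j\|_2$ instead. In this case a simpler trade-off holds, and it applies even when one model is correct.

\begin{theorem}
\label{thm:closed}
Suppose that (A1) and (A2) hold. There are $c,C>0$ such that the following hold for large $n$ and all $\eta\in[\eta_n,\bar\eta_n]$.
\begin{enumerate}[label=(\alph*)]
\item For every estimator with $\Err_2\le\eta$ there are $f,g\in\F$ with $\|f-g\|_2\ge c\,\eta_n(\eta_n/\eta)^{2s/d}$ and $\PP(\|\hat f-g\|_2<\|\hat f-f\|_2)\ge1-\alpha$.
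\item A projection kernel estimator with $\Err_2\le C\eta$ satisfies $\PP(\|\hat f-g_1\|_2<\|\hat f-g_2\|_2)\ge1-\alpha$ whenever $\|f-g_2\|_2\ge\|f-g_1\|_2+C\eta_n(\eta_n/\eta)^{2s/d}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

\section{Consequences for the assessment of climate models}
\label{sec:climate}

Table~\ref{tab:rates} evaluates the rates for $s=2$, the smoothness usually assumed for second order kernels. For bivariate data, such as pairs of maximum and minimum temperatures, any estimator with the optimal error $n^{-1/3}$ has resolution $n^{-1/3}$. The optimal resolution $n^{-2/5}$ requires, and is attained with, an error of order $n^{-8/25}$. Undersmoothing to the optimal testing bandwidth gives the larger error $n^{-(4s-d)/(8s+2d)}$, which does not tend to zero when $d\ge4s$. In contrast, $\bar\eta_n$ tends to zero in every dimension.

\begin{table}[h!]
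\centering
\begin{tabular}{lcccc}
 & $d=1$ & $d=2$ & $d=4$ & $d=8$\\
\hline
Optimal resolution, $\rho_n$ & $4/9$ & $2/5$ & $1/3$ & $1/4$\\
Error and resolution of rate optimal estimators, $\eta_n$ & $2/5$ & $1/3$ & $1/4$ & $1/6$\\
Smallest error allowing optimal resolution, $\bar\eta_n$ & $32/81$ & $8/25$ & $2/9$ & $1/8$\\
Error at the optimal testing bandwidth & $7/18$ & $3/10$ & $1/6$ & $0$\\
\hline
\end{tabular}
\caption{\small Exponents $e$ in the rates $n^{-e}$, for the $L_2$ index and $s=2$.}
\label{tab:rates}
\end{table}

In one bivariate experiment of \citet{beranger2016}, the most accurate estimator selected the correct parametric family in 15\% of replicates, against 83\% for the histogram. Their candidates were fitted to the data, so Theorem~\ref{thm:closed} does not apply literally. It does show that, for fixed candidates, a systematic preference for a wrong model can occur with every estimator, and that the size of the differences at which it can be avoided falls as the permitted error grows.

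Theorem~\ref{thm:lower} shows that estimating both densities does not remove the conflict when all of the simulators are imperfect. Moreover, the estimator of Theorem~\ref{thm:correct} is optimal for estimation and for identifying a correct simulator, yet it is polynomially suboptimal for ranking imperfect ones. Success in experiments which include the true model is therefore no guarantee of an optimal ranking. When the aim is an $L_2$ ranking, it is better to compute $U_{P_l}$ with $K_l\asymp\rho_n^{-d/s}$, and to use a separate estimate for visualisation.

\section{Discussion}
\label{sec:discussion}

It is convenient to use one density estimate both to display a dataset and to compare it with others. In this article we have shown that no estimator does both optimally in $L_2$, and we have determined all the pairs of rates that can be attained together.

These are worst case asymptotic statements for independent observations. In one or two dimensions the differences between the exponents are small, and we have not studied finite sample performance. The estimators in Theorems~\ref{thm:frontier} and~\ref{thm:correct} are randomised, may take negative values and depend on the class $\F$. Their role is to locate the limits of what is possible, and we do not propose them for visualisation.

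For $p<2$ we have proved that Theorem~\ref{thm:lower} is sharp only when $\eta\asymp\eta_n$. In the white noise model the $L_1$ norm can be estimated only logarithmically faster than the function itself \citep{lepski1999,han2020}, so we expect the exact $L_1$ trade-off to be logarithmic. Determining it remains open, as does the case in which the simulations are much longer than the observed record.

\section*{Appendix -- Proofs}

We use the following conditions.

\begin{enumerate}[label=(A\arabic*)]
\item There are a bounded density $f_0$, a cube $I_0\subset\Omega$ on which $f_0$ is bounded away from zero, and $\epsilon_0>0$, such that $f_0+\psi\in\F$ for every smooth $\psi$ supported in $I_0$ with $\int\psi=0$ and $\|\psi\|_{C^s}\le\epsilon_0$.
\item There is $L'$ such that $\|f\|_\infty\le L'$ and $\|f-P_lf\|_2\le L'2^{-ls}$ for all $f\in\F$ and $l\ge0$.
\end{enumerate}

\noindent For the main example in Section~\ref{sec:main}, (A2) follows from Taylor's theorem, and (A1) holds for any $f_0$ which satisfies the defining inequality strictly.

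Write $\beta=s/d$ and $\eta=\lambda\eta_n$, and note that $n\eta_n^{2+1/\beta}=1$. The range $\eta\in[\eta_n,\bar\eta_n]$ is
\begin{equation}
\label{eq:range}
1\le\lambda\le n^{\beta/\{(2\beta+1)(4\beta+1)^2\}},\qquad\text{or equivalently}\qquad \rho_n\le\eta_n\lambda^{-1-4\beta}\le\eta_n .
\end{equation}
All $o(1)$ terms are uniform over this range and over the estimators. The value of $C$ may change from line to line, and all Hilbert spaces are real and separable. We use two results of \citet{schoenberg1938}. First, for $1\le p\le2$ there is a map $\Phi$ from $L_p$ into a Hilbert space with $\|\Phi(v)-\Phi(v')\|^2=\|v-v'\|_p^p$. Second, $\exp(-x\|v-v'\|^2)$ is a positive semi-definite kernel on a Hilbert space for every $x\ge0$.

The proof of Theorem~\ref{thm:lower} requires the following lemma. Its information inequality is a standard tensorised strong data processing inequality \citep[see e.g.][]{raginsky2016}, and we include the details.

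\begin{lemma}
\label{lem:sketch}
Under $\PP_1$ let $(A_k,B_k)$ be finitely many independent pairs, where the $k$th pair has density $1+u_k(A_k)v_k(B_k)$ with respect to the product of its marginals. Suppose that $\E u_k=\E v_k=0$, that $\E e^{xu_k}\le e^{x^2s_k^2/2}$ for all real $x$, and that $s_k^2\,\E v_k^2\le\gamma^2$. Under $\PP_0$ let $A=(A_k)$ and $B=(B_k)$ be independent, with the same marginals as under $\PP_1$. Let $W=w(B)+\langle\ba(A),\bb(B)\rangle$, where $w$ is real valued and $\ba,\bb$ take values in the unit ball of a Hilbert space. Then for all $\delta>0$ and integers $N\ge1$,
$$
\PP_1(W>-\delta)\ge\PP_0(W\ge0)-\gamma\sqrt N-\frac{24}{N\delta^2}.
$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Let $M$ be any function of $A$ with at most $2^N$ values. We first show that the mutual information under $\PP_1$ satisfies
\begin{equation}
\label{eq:sdpi}
I(M;B)\le2\gamma^2N\log2 .
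\end{equation}
Put $F_k=(M,A_1,\dots,A_{k-1})$. Then $F_k$ and $B_k$ are conditionally independent given $A_k$. So given $F_k$, the variable $B_k$ has density $1+\E(u_k|F_k)v_k$ with respect to its marginal. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives $I(F_k;B_k)\le\E\{\E(u_k|F_k)^2\}\,\E v_k^2$.

Let $D_k$ be the Kullback--Leibler divergence of the law of $A_k$ given $F_k$ from its marginal. The Donsker--Varadhan inequality gives $x\E(u_k|F_k)\le D_k+x^2s_k^2/2$ for all $x$, and so $\E(u_k|F_k)^2\le2s_k^2D_k$. Therefore $I(F_k;B_k)\le2\gamma^2I(F_k;A_k)$.

Given $A_1,\dots,A_{k-1}$, the vector $(B_1,\dots,B_{k-1})$ is independent of $(M,B_k)$. By the chain rule and the independence of the pairs,
$$
I(M;B)=\sum_kI(M,B_1,\dots,B_{k-1};B_k)\le\sum_kI(F_k;B_k)\le2\gamma^2\sum_kI(F_k;A_k)=2\gamma^2I(M;A),
$$
which proves \eqref{eq:sdpi}.

Now project $\ba$ and $\bb$ onto a finite dimensional subspace, chosen so that the change in $\langle\ba,\bb\rangle$ has mean square at most $1/N$ under both laws. Append one coordinate, equal to zero for $\bb$, so that the resulting vectors satisfy $\|\ba'\|=1$ and $\|\bb'\|\le1$. Let $G_1,\dots,G_N$ be independent standard Gaussian vectors, independent of $(A,B)$, and set
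$$
M_i=\sign\langle G_i,\ba'\rangle,\qquad
\hat W=w+\sqrt{\pi/2}\;N^{-1}\sum_{i=1}^NM_i\langle G_i,\bb'\rangle .
$$
Given $(A,B)$, the variable $\hat W$ has mean $w+\langle\ba',\bb'\rangle$ and variance at most $\pi/(2N)$. Under either law we thus have $\E(\hat W-W)^2\le3/N$, and $|\hat W-W|\ge\delta/2$ with probability at most $12/(N\delta^2)$.

For fixed $G_1,\dots,G_N$, the variable $\hat W$ is a function of $M=(M_1,\dots,M_N)$ and $B$. By \eqref{eq:sdpi} and Pinsker's inequality, the laws of $(M,B)$ under $\PP_1$ and $\PP_0$ are within $\gamma\sqrt N$ in total variation. Comparing the two probabilities of $\{\hat W>-\delta/2\}$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\epsilon=(1/2-\alpha)/5$. We will choose a large constant $\Lambda\ge1$ and then a small constant $\kappa\le1$. Until they are chosen, the constants $C$ and $C_1$ do not depend on them. Put
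$$
t=\Lambda^{2/p}\eta,\qquad r=\kappa\,\eta_n\lambda^{-p/(2-p+1/\beta)},\qquad
\varrho=(r/\eta)^p=\kappa^p\lambda^{-1-a_p}\le1 .
$$
Then
\begin{equation}
\label{eq:r}
nr^{2+1/\beta}=\kappa^{2-p+1/\beta}\varrho\le\kappa^{1/\beta}\varrho .
\end{equation}

\textit{Step 1: the densities.}
Fix two disjoint subcubes of $I_0$. Divide the first into $J\asymp t^{-1/\beta}$ congruent coarse cells, and the second into $K\asymp r^{-1/\beta}$ congruent fine cells. In each cell place a rescaled copy of a fixed smooth, compactly supported function with integral zero. Denote these by $\phi_j$ and $\psi_k$ respectively, normalised so that $\|\phi_j\|_p^p=t^p/J$ and $\|\psi_k\|_p^p=r^p/K$. Then $\|\psi_k\|_\infty\le Cr$.

For sign vectors $\tau$ and $\sigma$, put $\phi_\tau=\sum_j\tau_j\phi_j$ and $\psi_\sigma=\sum_k\sigma_k\psi_k$. Their $C^s$ norms are at most $CtJ^\beta$ and $CrK^\beta$. We take the constants in $J$ and $K$ small enough that $f_{\tau,\sigma}=f_0+\phi_\tau+\psi_\sigma\in\F$ by (A1). Writing $[\cdot,\cdot]$ for the average of the coordinatewise products of two sign vectors,
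\begin{equation}
\label{eq:dist}
\|f_{\tau,\sigma}-f_{\tau',\sigma'}\|_p^p=2^{p-1}\big\{t^p(1-[\tau,\tau'])+r^p(1-[\sigma,\sigma'])\big\}.
\end{equation}
Write $g_0=f$ and $\hat g_0=\hat f$, and take $g_i=f_{\tau^{(i)},\sigma^{(i)}}$ for $i=0,1,2$. Under $\PP_0$ the six sign vectors are independent and uniform.

\textit{Step 2: the index as an inner product.}
Normalise $\Phi$ so that $\Phi(f_0)=0$, and put $x_i=\Phi(f_0+\phi_{\tau^{(i)}})$ and $\xi_i=\Phi(\hat g_i)-x_i$. Then $\|x_i\|=\Lambda\eta^{p/2}$ and $\E\|\xi_i\|^2\le(\eta+r)^p\le4\eta^p$. The coarse scale advantage of model 2 is
$$
G=\|x_0-x_1\|^2-\|x_0-x_2\|^2=2\langle x_0,x_2-x_1\rangle
=2^{p-1}t^p\big([\tau^{(0)},\tau^{(2)}]-[\tau^{(0)},\tau^{(1)}]\big).
$$
Define $W$ by $(\hat T_1^p+\pen_1)-(\hat T_2^p+\pen_2)=G+W$. Expanding the squares gives $W=w+\langle\ba,\bb\rangle$, where
\begin{gather*}
w=\|x_1+\xi_1\|^2-\|x_2+\xi_2\|^2+\pen_1-\pen_2,\\
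\ba=(x_0/\Lambda,\ \xi_0),\qquad \bb=2\big(\Lambda(\xi_2-\xi_1),\ x_2+\xi_2-x_1-\xi_1\big).
\end{gather*}
Here $\E\|\ba\|^2\le C\eta^p$ and $\E\|\bb\|^2\le C\Lambda^2\eta^p$. Interchanging the names of the models changes the sign of $W$, so we may assume that $\PP_0(W\ge0)\ge1/2$.

\textit{Step 3: a law under which model 1 is better.}
Define $\PP_1$ by making two changes to $\PP_0$. We set $\sigma^{(1)}=\sigma^{(0)}$, and we give each pair $(\tau_j^{(0)},\tau_j^{(2)})$, independently over $j$, the correlation
$$
\omega=\frac{r^p}{2t^p}=\frac{\varrho}{2\Lambda^2}.
$$
As $a_p\le1+4\beta$, for fixed $\Lambda$ and $\kappa$ the quantity $\omega^2J$ is at least a constant multiple of $n^{1/(2\beta+1)}\lambda^{-4-8\beta-1/\beta}$. This tends to infinity by \eqref{eq:range}, because $8\beta^2+4\beta+1<(4\beta+1)^2$. Chebyshev's inequality gives $[\tau^{(0)},\tau^{(2)}]-[\tau^{(0)},\tau^{(1)}]=\omega\{1+o_P(1)\}$ and $[\sigma^{(0)},\sigma^{(2)}]=o_P(1)$. By \eqref{eq:dist}, both $G$ and $T_2^p-T_1^p$ equal $2^{p-2}r^p\{1+o_P(1)\}$. Hence
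\begin{equation}
\label{eq:gap}
\PP_1\big(G\ge r^p/3,\ \ T_2^p-T_1^p\ge r^p/3\big)=1-o(1).
\end{equation}

\textit{Step 4: weak dependence.}
Label each point of the observed sample and of the first simulated sample by the fine cell containing it, or by $0$ if there is none. The labels are independent of all the signs, since each perturbation integrates to zero. A point with label $0$ can be generated from the coarse signs of its density and an independent uniform variable. Likewise the second simulated sample can be generated from $(\tau^{(2)},\sigma^{(2)})$ and independent uniform variables. Let $\mathcal C$ consist of the labels, these uniform variables, $\tau^{(1)}$, $\sigma^{(2)}$ and the seeds. It has the same law under $\PP_0$ and $\PP_1$.

Let $A_k$ and $B_k$ be the points in fine cell $k$ of the observed and the first simulated sample. Given $\mathcal C$, the vector $\ba$ is a function of the first components of the pairs
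$$
(\tau_j^{(0)},\tau_j^{(2)}),\quad j\le J,\qquad\qquad (A_k,B_k),\quad k\le K,
$$
and $(w,\bb)$ is a function of their second components. These pairs are conditionally independent. Under $\PP_0$ each has independent components. Under $\PP_1$ they have the same marginals, and densities
$$
1+\omega\,\tau_j^{(0)}\tau_j^{(2)}\qquad\text{and}\qquad 1+u_k(A_k)v_k(B_k),
$$
where $u_k$ and $v_k$ are the posterior means of the common sign $\sigma_k^{(0)}$ given $A_k$ and given $B_k$. Indeed, given that this sign is $\pm1$, the density is $(1\pm u_k)(1\pm v_k)$.

By \eqref{eq:r} and $r\le\eta$, the ratio $n/K$ is at least a constant multiple of $\eta^{-2}$, and so is at least a positive power of $n$. By Chernoff's bound, with probability $1-o(1)$ every fine cell contains at most $Cn/K$ points of each sample. Suppose that this holds, and put $\gamma_0=nr^2/K\le C\kappa^{1/\beta}\varrho$. We have
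$$
u_k=\tanh\ell_k,\qquad \ell_k=\sum_{\bX\in A_k}\operatorname{artanh}\{\psi_k(\bX)/f_0(\bX)\}.
$$
Given the sign, the summands are independent and bounded by $Cr$. Their means are $O(r^2)$, since $\int\psi_k=0$. As $\gamma_0\le C$, Hoeffding's inequality shows that $|u_k|\le|\ell_k|$ exceeds $x$ with probability at most $C\exp\{-x^2/(C\gamma_0)\}$. Since $u_k$ is centred, it satisfies the condition of Lemma~\ref{lem:sketch} with $s_k^2\le C\gamma_0$. In the same way $\E v_k^2\le C\gamma_0$. For a coarse pair we take $u=\tau_j^{(0)}$ and $v=\omega\tau_j^{(2)}$. Thus Lemma~\ref{lem:sketch} applies conditionally on $\mathcal C$, with
$$
\gamma\le C(\omega+\gamma_0)\le C\varrho\,(\Lambda^{-2}+\kappa^{1/\beta}).
$$

\textit{Step 5: conclusion.}
Replace $\ba$ by zero when $\|\ba\|>C_1\eta^{p/2}$, and $\bb$ by zero when $\|\bb\|>C_1\Lambda\eta^{p/2}$. For a large constant $C_1\ge1$, this changes $W$ with probability at most $\epsilon$ under either law. Divide by $C_1^2\Lambda\eta^p$ and apply the lemma with $\delta=\varrho/(3C_1^2\Lambda)\le1$ and $N=\lceil24/(\epsilon\delta^2)\rceil$. Then
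$$
\gamma\sqrt N\le C(\Lambda^{-1}+\Lambda\kappa^{1/\beta})\le\epsilon
$$
on choosing $\Lambda$ large and then $\kappa$ small. Averaging over $\mathcal C$ gives $\PP_1(W>-r^p/3)\ge1/2-4\epsilon-o(1)$.

By \eqref{eq:gap}, for large $n$ the event $\{G+W>0,\ T_2^p-T_1^p\ge r^p/3\}$ has $\PP_1$-probability greater than $\alpha$. Hence for some fixed choice of signs with $T_2^p-T_1^p\ge r^p/3$, model 2 has the strictly smaller index with probability greater than $\alpha$. Finally $T_1,T_2\le4t$, so that
$$
T_2-T_1\ge\frac{r^p}{3p(4t)^{p-1}}\asymp\eta\varrho\asymp\eta_n\lambda^{-a_p},
$$
as required.
\end{proof}

The upper bounds require two further lemmas. The first is the usual variance calculation for a quadratic functional \citep[cf.][]{laurent1996}.

\begin{lemma}
\label{lem:U}
Suppose that (A2) holds, and let $Q=P_l$, or $Q=P_l-P_{l'}$ with $l'\le l$. Then $0\le V_Q\le CK_l/n$, $\E\|\hat f_Q-Qf\|_2^2\le CK_l/n$, $\E U_Q=\theta_Q$ and $\Var U_Q\le C(K_l/n^2+\theta_Q/n)$.
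\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:U}]
By scaling, $\|Q(\cdot,\bX)\|_2^2\le P_l(\bX,\bX)\le CK_l$, which gives the first two claims. Let $e_k=Q(\cdot,\bX_k)-Qf$, define $e'_k$ similarly from $S'$, and let $\bar e,\bar e'$ be their averages. Then
$$
U_Q-\theta_Q=2\langle Q(f-g),\bar e-\bar e'\rangle-2\langle\bar e,\bar e'\rangle
+\frac1{n(n-1)}\sum_{k\ne k'}\big(\langle e_k,e_{k'}\rangle+\langle e'_k,e'_{k'}\rangle\big).
$$
Each term is centred. The covariance operators of $e_k$ and $e'_k$ have norm at most $L'$ and trace at most $CK_l$. The first term therefore has variance at most $C\theta_Q/n$, and the others at most $CK_l/n^2$.
\end{proof}

The second lemma describes corrections to the index which can be produced by changing each estimate separately. For a function $\Gamma(S,S')$ of two samples, write $\|\Gamma\|_*\le B$ if $\Gamma(S,S')=\langle\ba(S),\bb(S')\rangle$ for measurable Hilbert space valued maps with $\|\ba\|^2,\|\bb\|^2\le B$. Direct sums and tensor products show that these bounds add under sums and multiply under products. A function of only one of the samples, bounded by $B$, has $\|\cdot\|_*\le B$. So does a positive semi-definite kernel whose diagonal is bounded by $B$. The kernels below are continuous functions of statistics with values in separable spaces, so their feature maps are measurable.

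\begin{lemma}
\label{lem:colour}
Let $\Gamma$ be symmetric with $\|\Gamma\|_*\le B$, and let $i\ge0$ and $D\ge2$ be integers. There is an estimator $\hat f=\hat f_{P_i}+\zeta$, with $\|\zeta\|_2^2=DB$ and with a seed uniform on $\{1,\dots,D\}$, such that whenever the seeds used for $S$ and $S'$ differ,
$$
\|\hat f-\hat g\|_2^2=\|\hat f_{P_i}-\hat g_{P_i}\|_2^2+\Gamma(S,S')+2DB .
$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:colour}]
Put $v_\pm=(\ba\pm\bb)/\sqrt8$, so that $\|v_\pm\|^2\le B/2$. By symmetry,
$$
\Gamma(S,S')=2\langle v_+(S),v_+(S')\rangle-2\langle v_-(S),v_-(S')\rangle .
$$
Let $e_1,\dots,e_D$ be the standard basis of $\mathbb R^D$ and $w_k=D^{1/2}e_k-D^{-1/2}(1,\dots,1)^\top$. Then $\|w_k\|^2=D-1$, and $\langle w_k,w_{k'}\rangle=-1$ for $k\ne k'$. For the sample $S$ and seed $k$ define
$$
\zeta=\big(v_-(S),\ v_+(S)\otimes w_k,\ x(S)\,e_k\big),
$$
where $x(S)\ge0$ is chosen to make $\|\zeta\|^2=DB$. For different seeds $\langle\zeta,\zeta'\rangle=-\Gamma(S,S')/2$, and so $\|\zeta-\zeta'\|^2=2DB+\Gamma(S,S')$. It remains to map $\zeta$ by a fixed linear isometry into the orthogonal complement of the range of $P_i$, which is infinite dimensional.
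\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
\textit{Step 1: lower bounds.}
We recall the argument of \citet{ingster1987}. Take $\psi_\sigma$ as in Step 1 of the proof of Theorem~\ref{thm:lower}, with $p=2$ and now $r=\kappa\rho_n$. The uniform mixture over $\sigma$ of the laws of a sample from $f_0+\psi_\sigma$ has $\chi^2$ divergence from the law of a sample from $f_0$ equal to
$$
\E\Big(1+\sum_k\sigma_k\sigma'_k\int\psi_k^2/f_0\Big)^n-1\le\exp(Cn^2r^4/K)-1\le\exp(C\kappa^{4+1/\beta})-1,
$$
where $\sigma,\sigma'$ are independent. When all three densities equal $f_0$, any rule prefers one of the models, say model 1, with probability at most $1/2$. For small $\kappa$ there is then a $\sigma$ such that it prefers model 1 with probability less than $1-\alpha$ when $f=g_1=f_0$ and $g_2=f_0+\psi_\sigma$. So every rule has resolution at least $\kappa\rho_n$. Together with Theorem~\ref{thm:lower} and \eqref{eq:range}, this gives the lower bound for all $\eta\ge\eta_n$.

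For the remaining claims it suffices to construct, for each $\lambda$ in \eqref{eq:range}, an estimator with $\Err_2\le C\eta$ and $\Res_2\le C\rho$, where $\rho=\eta_n\lambda^{-1-4\beta}$.

\textit{Step 2: the statistic $Z$.}
Let $i\le j\le m$ be the smallest integers with $K_i\ge n\eta_n^2\lambda^{3/2}$, $K_j\ge n\eta^2$ and $K_m\ge\rho^{-1/\beta}$. Then $m=O(\log n)$ and
\begin{equation}
\label{eq:levels}
K_i^{-2\beta}\le\eta_n^2\lambda^{-3\beta},\qquad K_j^{-2\beta}\le\rho\eta,\qquad K_m^{-2\beta}\le\rho^2,\qquad \sqrt{K_m}/n\le C\rho^2,
\end{equation}
where the last inequality uses $\rho\ge\rho_n$. Put $Q_0=P_j-P_i$, and $Q_l=P_{j+l}-P_{j+l-1}$ for $1\le l\le m-j$. Let $z_*=C_0\eta_n^2\lambda^{3/2}$, where the constant $C_0$ is large enough that $V_{P_i}\le z_*/2$ and will be enlarged in Step 4. The pilot statistic is
$$
H=U_{P_i}+z_*=\|\hat f_{P_i}-\hat g_{P_i}\|_2^2+\{z_*/2-V_{P_i}(S)\}+\{z_*/2-V_{P_i}(S')\}\ge0 .
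$$
Let $\nu=\min(1,\beta/2)$, fix an integer $q\ge(4+8\beta)/\nu$, and put $z_l=4^{-ld/q}\eta^2$. For $x\ge0$ define
$$
y(x)=\frac x{x+\eta^2},\qquad y_l(x)=\frac x{x+z_l},\qquad \mu(x)=x\,y(x)^q,
$$
and set $\chi_0=1$ and $\chi_l=(1-y_l^q)^q$ for $l\ge1$. This specifies $Z$ in Equation~\eqref{eq:Z}. Direct calculation gives
\begin{equation}
\label{eq:mu}
\mu(x)-x=-\eta^2\sum_{k=1}^qy^k,\qquad \mu'=y^q\{1+q(1-y)\},\qquad \mu''=\frac{q(q+1)}{x}\,y^q(1-y)^2 .
\end{equation}

\textit{Step 3: the estimator.}
For $x\ge0$ the kernel $e^{-xH}$ is positive semi-definite with diagonal at most one. For $z>0$ the same is true of $z/(H+z)=\int_0^\infty ze^{-xz}e^{-xH}\mathrm dx$. Hence any fixed polynomial in $y(H)$ and $y_l(H)$ has $\|\cdot\|_*\le C$. Now $\mu'\chi_l$ is $\{y(1-y_l)\}^q$ times such a polynomial, and
$$
y(1-y_l)=(z_l/\eta^2)\,y_l(1-y).
$$
It follows that $\|\mu'(H)\chi_l(H)\|_*\le C4^{-ld}$ for $l\ge1$, and this also holds for $l=0$. By \eqref{eq:mu}, $\|\mu(H)-H\|_*\le C\eta^2$.

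Call a sample regular if $\|\hat f_{Q_l}\|_2^2\le A\,2^{3ld/2}\eta^2$ for all $0\le l\le m-j$. By Lemma~\ref{lem:U} and (A2), $\E\|\hat f_{Q_l}\|_2^2\le C2^{ld}\eta^2$. So for a large constant $A$, a sample is regular with probability at least $1-\alpha/9$. On pairs of regular samples, expanding the square in $U_{Q_l}$ gives $\|U_{Q_l}\|_*\le C2^{3ld/2}\eta^2$.

Let $\Gamma=Z-\|\hat f_{P_i}-\hat g_{P_i}\|_2^2$ when both samples are regular, and $\Gamma=0$ otherwise. Then $\Gamma$ is symmetric and
$$
\|\Gamma\|_*\le C\eta^2+z_*+C\eta^2\sum_{l\ge0}4^{-ld}2^{3ld/2}\le C\eta^2 .
$$
Apply Lemma~\ref{lem:colour} with $D=\lceil6/\alpha\rceil$. The resulting estimator has $\Err_2\le C\eta$. Let $Z_1$ and $Z_2$ be the values of $Z$ for the two models. With probability at least $1-2\alpha/3$, all three samples are regular and the seed of the observed sample differs from the other two. In that case
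\begin{equation}
\label{eq:same}
\hat T_2^2-\hat T_1^2=Z_2-Z_1 .
\end{equation}

\textit{Step 4: the accuracy of $Z$.}
Fix $f,g\in\F$, and put $T=\|f-g\|_2$, $H_0=T^2+z_*$ and $e=\rho(T+\rho)$. The projections $P_i,Q_0,Q_1,\dots$ are mutually orthogonal. By Lemma~\ref{lem:U}, the Cauchy--Schwarz inequality and \eqref{eq:levels}, the sum of $|U_Q-\theta_Q|$ over these projections has expectation at most
$$
C\big\{\sqrt{K_m}/n+T\sqrt{(m+2)/n}\big\}\le Ce .
$$
Hence this sum is at most $C_1e$ with probability at least $1-\alpha/6$, where $C_1$ does not depend on $C_0$. We claim that on this event
\begin{equation}
\label{eq:claim}
|Z-\mu(H_0)|\le C_2\,\mu'(H_0)\,e .
\end{equation}

Let $R=\sum_l\chi_l(H)U_{Q_l}$ and $b=T^2-\theta_{P_i}$, so that $0\le b\le\min(T^2,C\eta_n^2\lambda^{-3\beta})$. Both $|H-H_0|$ and $|R|$ are at most $b+C_1e$. Since $b\le CH_0/C_0$ and $e\le\eta_n(T+\eta_n)\le2H_0/\sqrt{C_0}$, we can fix $C_0$ so that $b+C_1e\le H_0/4$. Then $H$ and $H+R$ lie in $[H_0/2,3H_0/2]$. By \eqref{eq:mu}, on this interval $\mu'\le C\mu'(H_0)$ and $0\le\mu''\le C\mu'(H_0)/H_0$. Taylor's theorem gives
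\begin{equation}
\label{eq:taylor}
|Z-\mu(H_0)|\le C\mu'(H_0)\big\{R^2/H_0+|H+R-H_0|\big\}.
\end{equation}
For the first term we use $b^2\le Tb^{3/2}$ to obtain
$$
R^2/H_0\le C(b^2/z_*+e)\le C\big(T\eta_n\lambda^{-3/2-9\beta/2}+e\big)\le Ce .
$$
For the second term,
$$
|H+R-H_0|\le C_1e+(T^2-\theta_{P_m})+\sum_{l\ge1}\{1-\chi_l(H)\}\theta_{Q_l}.
$$
By (A2) and \eqref{eq:levels}, $T^2-\theta_{P_m}\le C\rho^2$ and $\theta_{Q_l}\le C4^{-ls}\rho\eta$ for $l\ge1$. Also
$$
1-\chi_l(H)\le q\min\{1,4^{ld}(H/\eta^2)^q\}\le q\,4^{ld\nu}\min(1,H/\eta^2)^{q\nu}.
$$
As $d\nu\le s/2$ and $H/\eta^2\le C(T^2/\eta^2+\lambda^{-1/2})$, the sum over $l$ is at most
$$
C\rho\eta\big\{\min(1,T/\eta)^{2q\nu}+\lambda^{-q\nu/2}\big\}\le C\rho\eta\big(T/\eta+\lambda^{-2-4\beta}\big)=Ce .
$$
Substituting into \eqref{eq:taylor} proves \eqref{eq:claim}.

\textit{Step 5: the resolution.}
Suppose that $T_2\ge T_1+C_3\rho$ with $C_3\ge1$, and let $H_k=T_k^2+z_*$ for $k=1,2$. As $y$ is increasing,
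$$
\mu(H_2)-\mu(H_1)\ge y(H_2)^q(H_2-H_1)\ge\frac{C_3}{q+1}\,\mu'(H_2)\,\rho T_2 .
$$
With probability at least $1-\alpha/3$, \eqref{eq:claim} holds for both models. As $\mu'$ is increasing, the two errors then sum to at most $4C_2\mu'(H_2)\rho T_2$. So $Z_1<Z_2$ if $C_3>4(q+1)C_2$. By \eqref{eq:same}, $\Res_2\le C_3\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
Let $i\le m$ be the smallest integers with $K_i\ge n\eta_n^2$ and $K_m\ge\rho_n^{-1/\beta}$, and note that $K_m\le CK_i^2$. Take $z_*=C_0\eta_n^2$ with $V_{P_i}\le z_*/2$. Put $U=U_{P_i}\ge-z_*$, $y=U/(U+2z_*)$ and $\vartheta=K_i/K_m$, and define
$$
Z=(1-\vartheta)Uy^2+\vartheta U_{P_m}=U-2(1-\vartheta)z_*y(1+y)+\vartheta U_{P_m-P_i}.
$$
We argue as in Step 3 above. With $H=U+z_*$ we have $y=1-2z_*/(H+z_*)$, so $\|y\|_*\le3$. Call a sample regular if $\|\hat f_{P_m-P_i}\|_2^2\le AK_m/n$, for a large constant $A$. On pairs of regular samples, $Z-\|\hat f_{P_i}-\hat g_{P_i}\|_2^2$ has $\|\cdot\|_*\le C\eta_n^2$. Lemma~\ref{lem:colour} gives an estimator with $\Err_2\le C\eta_n$ for which \eqref{eq:same} holds with probability at least $1-2\alpha/3$.

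Let $g_1=f$. By Lemma~\ref{lem:U}, with probability at least $1-\alpha/3$ the following hold. For model 1, $|U|\le C\sqrt{K_i}/n$ and $U_{P_m}\le C\rho_n^2$. For model 2, $U\ge-C\sqrt{K_i}/n$ and $U_{P_m}\ge T_2^2-C\rho_n(T_2+\rho_n)$. Whenever $|U|\le C\sqrt{K_i}/n$ we have $|y|\le CK_i^{-1/2}$, and so
$$
|U|y^2\le\frac C{n\sqrt{K_i}}\le\frac{CK_i}{n\sqrt{K_m}}\le C\vartheta\rho_n^2 .
$$
Since also $Uy^2\ge0$ when $U\ge0$, we obtain $Z_2-Z_1\ge\vartheta\{T_2^2-C\rho_n(T_2+\rho_n)\}$. This is positive once $T_2/\rho_n$ exceeds a constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
For (a), take $r=\kappa\eta_n\lambda^{-2\beta}$ and $\psi_\sigma$ as in the proof of Theorem~\ref{thm:lower} with $p=2$. Let $g=f_0$ and $f=f_0+\psi_\sigma$, with $\sigma$ uniform. Put $c_k=\langle\hat f-f_0,\psi_k\rangle$. The stated event occurs exactly when $\sum_kc_k\sigma_k<r^2/2$.

Bessel's inequality gives $\sum_kc_k^2\le\|\hat f-f_0\|_2^2\,r^2/K$. Given the sample and the seed, the $\sigma_k$ are independent with means $u_k$. The conditional second moment of $\sum_kc_k\sigma_k$ is therefore at most $(\sum_kc_k^2)(1+\sum_ku_k^2)$. Let $\mathcal E$ be the event that each fine cell contains at most $Cn/K$ points. By Step 4 of that proof, $\PP(\mathcal E)=1-o(1)$ and $\sum_k\E(u_k^2\mathbf 1_{\mathcal E})\le Cnr^2$. As $nr^2\to\infty$, the Cauchy--Schwarz inequality gives
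$$
\E\Big(\mathbf 1_{\mathcal E}\Big|\sum_kc_k\sigma_k\Big|\Big)\le C\eta rK^{-1/2}(nr^2)^{1/2}\le C\kappa^{1/(2\beta)}r^2 .
$$
For small $\kappa$, Markov's inequality gives the claim on average over $\sigma$, and hence for some $\sigma$.

For (b), take $\hat f=\hat f_{P_j}$ with $K_j\asymp n\eta^2$. Then
$$
\|\hat f-g_2\|_2^2-\|\hat f-g_1\|_2^2=(T_2-T_1)(T_1+T_2)-2\langle\hat f-f,g_2-g_1\rangle .
$$
By (A2), the inner product has root mean square at most
$$
C(K_j^{-\beta}+n^{-1/2})\|g_2-g_1\|_2\le C\eta_n\lambda^{-2\beta}(T_1+T_2),
$$
and Markov's inequality completes the proof.
\end{proof}

\end{document}
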